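# A short proof of the Gini and modified Gini error bounds for M-ary LOM trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the error bounds of Zhang and Zhao for $M$-ary LOM trees with $K$ classes. Suppose that a tree is grown by splitting a heaviest leaf $N$ times, that every split has objective value at least $\gamma>0$, and that each leaf predicts its most likely class. We show that the error is below $N^{-1/A}$, where $A=4(K-1)(M-1)/(M^2\gamma^2)$. The balance condition in the Weak Hypothesis Assumption forces $\gamma\le 1/2$, and in that range our inequality gives both of their bounds, with a smaller exponent. The proof consists of a variance identity, the Cauchy–Schwarz inequality and a harmonic sum.

## 1. background

A tree classifier sends an example through a sequence of tests and predicts a class at the leaf it reaches. The LOM tree of Choromanska & Langford (2015) chooses each test by maximizing a node objective. Its analysis follows Kearns & Mansour (1999): if every split has a small advantage, then an entropy of the tree must fall. Choromanska, Choromanski & Bojarski (2016) carried this out for three entropies on binary trees. Jernite, Choromanska & Sontag (2017) considered Shannon entropy on $M$-ary trees, and Zhang & Zhao (2018) stated the corresponding error bounds for Gini entropy and modified Gini entropy.

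The only argument we know for these last two bounds is that of Zhang and Zhao. They estimate the gain of a split using a Jensen inequality for strongly concave functions, a comparison of norms, a balance condition and a second Jensen inequality. They then bound the weight of the split leaf in terms of the current entropy, cite the solution of the resulting recursion, and rescale the target value. All of this is done once for each entropy. The rescaling is not justified, and the same step gives a false statement for Shannon entropy (Example 3).

We estimate the gain by one application of Cauchy–Schwarz and then add the gains. No strong concavity theorem, recursion or rescaling is needed, and the splits may be unbalanced. The bound for modified Gini entropy becomes a corollary.

The idea of adding the gains along a harmonic series comes from Daumé, Karampatziakis, Langford & Mineiro (2016, Theorem 2). They treat binary trees and assume that each split lowers the Shannon entropy at its node by a fixed amount. Here we derive a fixed decrease of Gini entropy from the $M$-ary objective, and observe that the additive bound already implies the required power law. The interpretation of Gini entropy as a variance is classical (Breiman et al., 1984). Our proofs do not invoke any result from these papers.

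Section 2 gives the definitions and the statement to be proved. Section 3 contains the proofs, Section 4 works through three examples, and Section 5 concludes.

## 2. previous related work

### 2.1 the node objective

Fix a distribution of examples with $K\ge2$ classes, and an arity $M\ge 2$. The *weight* of a node is the probability that an example reaches it. We start with a single leaf, and at each step we split a leaf of largest weight into $M$ children. After $N\ge1$ steps we have a tree $T$ with $N$ internal nodes.

Among the examples that reach a node $n$, let $q_i$ be the probability of class $i$. Let $p_j$ be the probability of going to child $j$, and let $p_{j|i}$ be that probability given class $i$. The objective of Jernite et al. (2017) is

$$J_n=\frac2M\sum_{i=1}^K\sum_{j=1}^M q_i\,|p_{j|i}-p_j|. \tag{1}$$

For $\gamma>0$ put

$$B=M(1-2\gamma)+2\gamma=1+(M-1)(1-2\gamma).$$

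The *Weak Hypothesis Assumption*, as Jernite et al. and Zhang and Zhao use it, supplies two conditions at every split: the advantage $J_n\ge\gamma$, and the balance condition $p_j\le B/M$ for all $j$. Summing the second condition over $j$ gives $B\ge1$, that is, $\gamma\le1/2$. This is the only consequence of balance that we use, and we use it only to compare exponents.

Both papers also print an interval for $\gamma$ which, taken alone, allows $\gamma>1/2$. Example 2 shows that this interval cannot replace the balance condition.

### 2.2 entropy-based criteria

Let leaf $l$ have weight $\omega_l$ and class distribution $q^{(l)}$. After $t$ splits, the Gini entropy and the modified Gini entropy (with a constant $C>2$) are

$$G^g_t=\sum_l\omega_l\Big(1-\sum_{i=1}^K (q^{(l)}_i)^2\Big),\qquad G^m_t=\sum_l\omega_l\sum_{i=1}^K\sqrt{q^{(l)}_i(C-q^{(l)}_i)} .$$

Each leaf predicts its most likely class, so the error is $\epsilon(T)=\sum_l\omega_l(1-\max_i q_i^{(l)})$. Every probability vector satisfies $1/K\le\sum_iq_i^2\le\max_iq_i$, which gives the standard inequalities

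$$G^g_0\le 1-\frac1K,\qquad \epsilon(T)\le G^g_N. \tag{2}$$

**Theorem 1** (Theorems 2 and 3, Zhang & Zhao, 2018). *Let $T$ be grown as in Section 2.1 under the Weak Hypothesis Assumption, so that $J_n\ge\gamma$ at every split and $0<\gamma\le 1/2$. Let $\kappa\in(0,1]$. Then $\epsilon(T)<\kappa$ whenever $N\ge(1/\kappa)^{A_g}$ or $N\ge(1/\kappa)^{A_m}$, where*

$$A_g=\frac{8KB(1-\frac1K)(M-1)}{M^2\gamma^2\log_2e},\qquad A_m=\frac{8C^3K\sqrt{KC-1}\,(M-1)B}{M^2\gamma^2(C-2)^2\log_2e}.$$

At $\kappa=0$ the thresholds are infinite and there is nothing to prove. The next section proves the two halves of Theorem 1 in turn.

## 3. Theoretical results and proof

**Theorem 2.** *Let $T$ be grown by $N\ge1$ splits of a heaviest leaf, each with $J_n\ge\gamma>0$. Then*

$$\epsilon(T)\le G^g_N<\Big(1-\frac1K\Big)N^{-1/A},\qquad\text{where } A=\frac{4(K-1)(M-1)}{M^2\gamma^2}.$$

*In particular, if $\gamma\le1/2$, $\kappa\in(0,1]$ and $N\ge(1/\kappa)^{A_g}$, then $\epsilon(T)\le G^g_N<\kappa$.*

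**Proof**

Suppose that step $t$ splits the node $n$, of weight $\omega$. Children with $p_j=0$ contribute to neither $J_n$ nor $G^g_t$, so we omit them from the sums. Let $r_{ij}=q_ip_{j|i}/p_j$ be the probability of class $i$ in child $j$. Since $\sum_jp_jr_{ij}=q_i$, the gain of the split is a sum of variances:

$$\begin{aligned}
G^g_{t-1}-G^g_t&=\omega\sum_i\Big(\sum_jp_jr_{ij}^2-q_i^2\Big)=\omega\sum_{i,j}p_j(r_{ij}-q_i)^2\\
&\ge\frac{\omega}{K}\Big(\sum_{i,j}p_j|r_{ij}-q_i|\Big)^2=\frac\omega K\Big(\frac{MJ_n}{2}\Big)^2 .
\end{aligned}\tag{3}$$

The inequality is Cauchy–Schwarz with $\sum_{i,j}p_j=K$, and the last equality is (1).

Before step $t$ there are $1+(t-1)(M-1)\le t(M-1)$ leaves, so $\omega\ge\frac1{t(M-1)}$. The gain is therefore at least $(1-\frac1K)\frac{1}{At}$. We add these gains, and use (2), $\sum_{t=1}^N1/t>\ln N$ and $1-x\le e^{-x}$:

$$\epsilon(T)\le G^g_N<\Big(1-\frac1K\Big)\Big(1-\frac{\ln N}{A}\Big)\le\Big(1-\frac1K\Big)N^{-1/A}. \tag{4}$$

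If $\gamma\le1/2$, then $A_g=(2\ln2)BA>A$. Hence $N\ge(1/\kappa)^{A_g}$ gives $N^{-1/A}\le\kappa$. ∎

The second half of Theorem 1 now needs only the comparison $A_m>A$. We also bound the modified Gini entropy itself.

**Theorem 3.** *Let $T$ be grown by $N\ge1$ splits of a heaviest leaf, each with $J_n\ge\gamma>0$, and let $C>2$. Then*

$$G^m_N<\sqrt{KC-1}\;N^{-1/A'},\qquad\text{where } A'=\frac{8(KC-1)(M-1)}{M^2\gamma^2}.$$

*If $\gamma\le1/2$, $\kappa\in(0,1]$ and $N\ge(1/\kappa)^{A_m}$, then $\epsilon(T)<\kappa$ and $G^m_N<\kappa\sqrt{KC-1}$.*

**Proof**

Cauchy–Schwarz with $\sum_{l,i}\omega_l=K$, followed by the middle inequality of (4), gives

$$\begin{aligned}
(G^m_N)^2&\le K\sum_{l,i}\omega_l\,q_i^{(l)}(C-q_i^{(l)})=K(C-1+G^g_N)\\
&<(KC-1)\Big(1-\frac{2\ln N}{A'}\Big)\le(KC-1)\,N^{-2/A'}.
\end{aligned}\tag{5}$$

If $\gamma\le1/2$, then

$$\frac{A_m}{A'}=B\cdot\frac{C^2}{(C-2)^2}\cdot\frac{KC}{KC-1}\cdot\sqrt{KC-1}\,\ln2>\sqrt3\,\ln 2>1 .$$

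Thus $A_m>A'>A$, and $N\ge(1/\kappa)^{A_m}$ gives $N^{-1/A}\le N^{-1/A'}\le\kappa$. The two conclusions follow from (4) and (5). ∎

This completes the proof of Theorem 1. Choromanska et al. (2016) use the same Cauchy–Schwarz step as in (5) to show that $G^m_t\le\sqrt{KC-1}$. We keep the Gini term that they bound by its maximum.

**Remark.** Since $G^g_N\ge0$, inequality (4) forces $N<e^A$. So the heaviest leaf cannot offer an advantage $\gamma$ forever, and for $\kappa\le1/e$ no tree meets all the hypotheses of Theorem 1. This limitation belongs to the original statement. One obstruction is that a pure leaf, which contains a single class, always has $J_n=0$.

It is therefore natural to split a heaviest *impure* leaf instead. Theorem 2, and hence both error bounds, also hold for this rule. Pure leaves contribute nothing to the Gini entropy, so $G^g_{t-1}\le t(M-1)\,\omega\,(1-\frac1K)$, much as in equation (9) of Zhang and Zhao. Then (3) gives

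$$G^g_t\le\Big(1-\frac1{At}\Big)G^g_{t-1}\le e^{-1/(At)}G^g_{t-1},$$

and applying this for $t=1,\dots,N$ gives $G^g_N<(1-\frac1K)N^{-1/A}$.

## 4. numerical examples

These examples are computed by hand and are not used in the proofs.

**Example 1: inequality (3) is sharp.** Take $M=K=2$ with equally likely classes, and send class $i$ to child $i$ with probability $3/4$. Then $J_n=1/2$, and the Gini entropy falls from $1/2$ to $3/8$. Both sides of (3) equal $1/8$.

**Example 2: the printed interval is not enough.** The interval mentioned in Section 2.1 is

$$\gamma\in\Big[\frac M2\min_jp_j,\ 1-\frac M2\min_jp_j\Big].$$

Take $M=3$ and six equally likely classes. Split the root so that its children receive one, two and three whole classes. Then $J_n=22/27$ and the interval is $[1/4,3/4]$, so $\gamma=3/4$ would be allowed. This value gives $B=0$ and $A_g=A_m=0$. The conclusion of Theorem 1 would then say that this one split brings the error below every $\kappa>0$, but the error is $1/2$. A further restriction, such as the balance condition used in the original argument, is therefore necessary.

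**Example 3: rescaling is not valid in general.** One might hope to deduce Theorem 1 from the Shannon entropy bound of Jernite et al. (2017, Theorem 1). It is stated in the same rescaled form, and asserts that $\epsilon(T)\le\kappa$ once

$$N\ge(1/\kappa)^{16B(M-1)\ln K/(M^2\gamma^2\log_2e)}.$$

With the assumption imposed at the nodes that are split, this fails. Take $M=2$, $\gamma=1/2$ and $K=2^{20}$ equally likely classes. Make $N=2^{10}$ splits, each dividing the classes of a heaviest leaf into two equal groups. Every split has $J_n=1$ and $p_1=p_2=1/2$. For $\kappa=0.97$ the threshold is below $\sqrt K=N$, yet $\epsilon(T)=1-(N+1)/K>0.999$.

An entropy that starts at $\ln K$ can fall by a factor $\kappa$ while the error stays above $\kappa$. Gini entropy starts below $1$, which is why (4) needs no rescaling.

## 5. conclusion

If step $t$ splits a heaviest leaf with $J_n\ge\gamma$, then the Gini entropy falls by at least $M^2\gamma^2/(4K(M-1)t)$. Adding these decreases bounds the error and the Gini entropy, and one more use of Cauchy–Schwarz bounds the modified Gini entropy. For $\gamma\le1/2$, and so under the Weak Hypothesis Assumption, this proves both theorems of Zhang and Zhao. In that range our exponent is smaller than their Gini exponent by the factor $(2\ln 2)B>1.38$.
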